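# A short proof of finite convergence for partially observable multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dowson, Morton, and Pagnoncelli showed that the cost-to-go function of a partially observable multistage stochastic linear program is a saddle function. They also showed that a saddle-cut form of stochastic dual dynamic programming almost surely reaches an optimal policy in finitely many iterations. We give short, self-contained proofs of both results in their setting: a finite acyclic policy graph, finite noise, subproblems that are feasible and bounded at every incoming state, a valid initial lower bound, and independent sampling. The saddle property is read off from a single linear program. Convergence follows by counting faces of the true cost-to-go function, and it does not require extreme-point solutions.

*Keywords:* belief state, finite convergence, partially observable, saddle function, stochastic dual dynamic programming

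## 1. Introduction

Stochastic dual dynamic programming (SDDP) [1] builds lower approximations of cost-to-go functions along sampled paths. Dowson, Morton, and Pagnoncelli [2] carry the method over to problems in which the agent cannot see the underlying Markov chain and must maintain a belief about it. They prove two theorems for finite, acyclic, linear models, that is, under (A1)–(A6) below. The first says that the cost-to-go function is convex in the physical state and concave in the belief. The second rests on the first, and says that their algorithm, with independent sampling, almost surely finds an optimal policy in finitely many iterations.

In [2], concavity comes from an induction that pushes a piecewise-linear representation through Bayes' rule. Convergence is then outlined by analogy with Philpott and Guan [3] and Downward et al. [4]; see also [5]. That route has three steps. One shows that only finitely many cuts can be generated, which takes a backward induction over the extreme points of changing dual polyhedra. One then shows that the policy is optimal if a sweep through all scenarios yields no new cut. Finally, the second Borel–Cantelli lemma supplies such a sweep after the last new cut.

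This paper does not show that the cuts stop changing, because it does not need to. A valid cut touches the true cost-to-go function along a face of its epigraph, and these faces form a finite set that is fixed before the algorithm starts. Whenever the current policy is not optimal, the next iteration touches a new face with probability bounded away from zero. Convergence follows at once.

The ingredients have precedents. That a fixed contingency plan has a cost linear in the belief is the classical explanation of concavity in partially observable Markov decision processes [6, 7]. Counting faces proves finiteness of Benson-type algorithms for multiobjective linear programs [8, 9], and a related count appears for Benders decomposition in [10]. Counting productive iterations, each of which occurs with positive probability, underlies the SDDP complexity bounds of Lan [11], Zhang and Sun [12], and Forcier and Leclère [13]. Leclère [14] obtains a much better dependence on the horizon with a potential function. For continuous states, these bounds concern $\varepsilon$-optimality under Lipschitz and boundedness assumptions. Our argument uses faces in place of the covering arguments of [11–13], and so gives exact optimality.

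Our contributions are: (i) a direct proof of the saddle property; (ii) a complete convergence proof that uses none of the three steps above; and (iii) as by-products, convergence with arbitrary optimal primal and dual solutions, and a bound on the expected number of non-optimal iterations. Besides the principle of optimality, we use only textbook facts [15]: linear programming duality, that projections of polyhedra are polyhedra, and that a polyhedron has finitely many faces.

Section 2 gives the model, and Section 3 proves the saddle property. Section 4 states the algorithm and proves its convergence. Section 5 closes with an example in which the cuts never stop changing. Theorems are numbered as in [2].

## 2. Policy graphs

We use the model of [2], which builds on [16].

**Definition 1.** A *policy graph* has a root $R$, further nodes $\mathcal N$, and transition probabilities $\phi_{ij}$ for $i\in\mathcal N\cup\{R\}$ and $j\in\mathcal N$. From node $i$ the process moves to $j$ with probability $\phi_{ij}$, and it stops with probability $1-\sum_j\phi_{ij}$. On arrival at $j$, a noise $\omega\in\Omega_j$ is drawn with probability $\mathbb P_j(\omega)$, independently of the past.

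Physical states lie in a polyhedron $X\subseteq\mathbb R^n$, possibly the whole space, and the initial state is $x_R$. At node $i$ with incoming state $x$, the agent picks $u\in U_i(x,\omega)$, pays $C_i(x,u,\omega)$, and leaves with state $y=T_i(x,u,\omega)\in X$.

**Definition 2.** The nodes $\mathcal N$ are partitioned into *ambiguity sets*, and the nodes of one set share $C_i$, $T_i$, and $U_i$. On arrival at a node of the set $A$, the agent sees only the *observation* $o=(A,\omega)$, where $\omega\in\bigcup_{j\in A}\Omega_j$.

For $o=(A,\omega)$ and any $i\in A$, we can therefore write
$$
C_o(x,u)=C_i(x,u,\omega),\qquad F_o(x)=\{(u,y): u\in U_i(x,\omega),\ y=T_i(x,u,\omega)\}.
$$
In this notation, the assumptions of [2] are as follows.

- **(A1)** $\mathcal N$ is finite.
- **(A2)** Each control is chosen after the noise at its node is seen.
- **(A3)** Each $\Omega_i$ is finite.
- **(A4)** Each one-step problem is a linear program in $u$, $y$, and a copy of the incoming state. That is, with auxiliary variables included in $u$, the cost $C_o$ is affine and $\{(x,u,y):(u,y)\in F_o(x)\}$ is a polyhedron.
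- **(A5)** When nodes are observed, the cost-to-go problem at each node is feasible and has a finite optimum for every incoming state and noise. In particular, $F_o(x)\neq\varnothing$ for all $x\in X$.
- **(A6)** The graph with edges $\{(i,j):\phi_{ij}>0\}$ is acyclic.

## 3. Beliefs and the saddle property

A *belief* $b$ is a probability vector on $\mathcal N\cup\{R\}$. We write $e_i$ for the belief concentrated on $i$. For $o=(A,\omega)$, let $H_o$ be the square matrix whose $(j,i)$ entry is $\phi_{ij}\mathbb P_j(\omega)$ if $j\in A$, and zero otherwise. The probability of observing $o$ next, and the Bayesian update, are
$$
p_o(b)=\mathbf 1^\top H_ob,\qquad B_o(b)=H_ob/p_o(b).
$$

**Definition 3.** The *cost-to-go function* $\mathcal V$ is given by
$$
\mathcal V(x,b)=\sum_o p_o(b)\,V_o(x,B_o(b)),\qquad
V_o(x,b)=\inf_{(u,y)\in F_o(x)}\{C_o(x,u)+\mathcal V(y,b)\}. \tag{1}
$$

Here and below, terms with $p_o(b)=0$ are omitted. These are equations (5) and (6) of [2], with the terms for each observation collected.

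A *history* is a finite sequence $h=(o_1,\dots,o_t)$ of observations, and juxtaposition denotes concatenation. Starting from belief $b$, the observations begin with $h$ with probability
$$
p_h(b)=\mathbf 1^\top H_{o_t}\cdots H_{o_1}b .
$$
This is linear in $b$, and
$$
p_{oh}(b)=p_o(b)\,p_h(B_o(b)), \tag{2}
$$
where the right side is read as zero if $p_o(b)=0$. By (A6), $p_h=0$ when $t>|\mathcal N|$. Hence recursion (1) terminates and determines $\mathcal V$ uniquely.

**Theorem 1.** *Assume (A1)–(A6). Then $\mathcal V$ is finite. For fixed $x$ it is concave in $b$. For fixed $b$ it is convex in $x$, with a polyhedral epigraph.*

*Proof.* A *plan from $x$* assigns a pair $(u_h,x_h)$ to every nonempty history, so that $(u_{ho},x_{ho})\in F_o(x_h)$ for all $h$ and $o$, where $x_\varnothing=x$. We claim that
$$
\mathcal V(x,b)=\inf_{\text{plans from }x}\ \sum_{h,o}p_{ho}(b)\,C_o(x_h,u_{ho}). \tag{3}
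$$
To choose a plan from $x$ is to choose, separately for each first observation $o$, a pair $(u,y)\in F_o(x)$ and a plan from $y$. By (2), this branch contributes
$$
p_o(b)\,\big[\,C_o(x,u)+\text{the cost under }B_o(b)\text{ of the plan from }y\,\big].
$$
So the right side of (3) satisfies (1), which proves the claim.

Histories longer than $|\mathcal N|$ have zero weight. They can be deleted from (3), since $F_o(\cdot)\ne\varnothing$ lets us extend any partial plan. What remains is a finite, feasible linear program. It is bounded by (A5), because an agent who sees the nodes can also follow any plan. Its value is therefore finite and attained.

The constraints of (3) do not involve $b$, so $\mathcal V(x,\cdot)$ is an infimum of linear functions and is concave. The epigraph of $\mathcal V(\cdot,b)$ is the projection onto $(x,\theta)$ of the polyhedron of triples $(x,\theta,\text{plan from }x)$ with cost at most $\theta$. It is thus a polyhedron. □

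By (3), $\mathcal V(x_R,e_R)$ is the least expected cost that the agent can achieve. A policy is *optimal* if it has this cost.

## 4. Solution method

Each ambiguity set $A$ keeps a pool of pairs $(b^k,\ell^k)$, where $b^k$ is a belief supported on $A$ and $\ell^k$ is an affine function of the state. The pool starts with the pairs $(e_i,-M)$ for $i\in A$. If $A$ contains only leaves, it has no future cost and $0$ replaces $-M$. For $b$ supported on $A$, the approximate cost-to-go is
$$
\underline{\mathcal V}(y,b)=\max\Big\{\sum_k\gamma_k\ell^k(y):\ \gamma\ge0,\ \sum_k\gamma_k=1,\ \sum_k\gamma_kb^k=b\Big\}. \tag{4}
$$
Adding a pair never lowers $\underline{\mathcal V}$. Also, $\underline{\mathcal V}(\cdot,b)\ge\ell$ once $(b,\ell)$ is in the pool.

For $o=(A,\omega)$, the subproblem minimizes $C_o(x,u)+\underline{\mathcal V}(y,b)$ over $F_o(x)$. Dualizing (4) turns it into the linear program
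$$
\begin{aligned}
\underline V_o(x,b)=\min_{\bar x,u,y,\mu,\nu}\quad& C_o(\bar x,u)+\mu^\top b+\nu\\
\text{s.t.}\quad&\bar x=x\qquad[\lambda]\\
&(u,y)\in F_o(\bar x)\\
&\mu^\top b^k+\nu\ge\ell^k(y)\quad\text{for all }k.
\end{aligned} \tag{5}
$$
This is subproblem (9) of [2], whose further constraints $\mu^\top b^k+\nu\ge-M$ follow from those for the initial pairs. The *cut at $(x,b)$* is
$$
\ell(z)=\sum_op_o(b)\Big[\underline V_o(x,B_o(b))+\lambda_o^\top(z-x)\Big], \tag{6}
$$
where $\lambda_o$ is any optimal dual vector of the subproblem defining $\underline V_o(x,B_o(b))$.

**Algorithm 1:** Iteration $K$ of belief-state SDDP [2].

```
/* Forward pass */
sample a path of nodes and noises from R, with observations o_1, ..., o_t
set x = x_R, b = e_R, S = [ ]
for o = o_1, ..., o_t do
    set b = B_o(b)
    solve (5) for (o, x, b) and obtain the outgoing state y
    set x = y and append (x, b) to S
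end
/* Backward pass */
for (x, b) in reverse(S) do
    compute the cut ℓ at (x, b) from (6)
    add (b, ℓ) to the pool of the ambiguity set that supports b
end
```

We spell out three parts of the specification that are informal or implicit in [2].

- The constant $M$ is sufficiently large. That is, $-M\le\mathcal V(y,e_i)$ for $i\in A$ and $y\in Y_A$, where $Y_A$ is the set of feasible outgoing states at $A$.
- The subproblems that the algorithm is told to solve have optimal solutions.
- Ties in the forward pass are broken by a rule that is fixed before the path is sampled and does not look ahead. The rule may change between iterations.

The pools and the tie-breaking rule at the start of iteration $K$ define the *current policy* $\pi^K$, which the forward pass follows.

**Remark 1.** Algorithm 1 is Algorithms 2 and 3 of [2], with two points of the pseudo-code read as recursion (1) requires. First, child subproblems are solved at the updated belief $B_o(b)$; the printed cut routine does not display this update. Second, all nodes of an ambiguity set share one subproblem, even if only some are leaves, since the agent cannot tell them apart. At a set containing only leaves, the cut is zero and changes nothing.

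**Lemma 1.** *Assume (A1)–(A6). Throughout Algorithm 1, $\underline{\mathcal V}(y,b)\le\mathcal V(y,b)$ for $y\in Y_A$ and $b$ supported on $A$, and hence $\underline V_o\le V_o$. Every cut computed at belief $b$ lies below $\mathcal V(\cdot,b)$ on $X$.*

*Proof.* Suppose that, for every $A$, each pair in its pool satisfies $\ell^k\le\mathcal V(\cdot,b^k)$ on $Y_A$. This holds initially. For $y\in Y_A$ and $\gamma$ feasible in (4), concavity gives
$$
\sum_k\gamma_k\ell^k(y)\le\sum_k\gamma_k\mathcal V(y,b^k)\le\mathcal V(y,b).
$$
So $\underline{\mathcal V}\le\mathcal V$ on $Y_A$, and $\underline V_o\le V_o$. By linear programming duality, the next cut satisfies
$$
\ell(z)\le\sum_op_o(b)\,\underline V_o(z,B_o(b))\le\mathcal V(z,b)\qquad\text{for all }z\in X.
$$
The supposition therefore persists when this cut is added. □

Let $\mathcal H$ be the finite set of nonempty histories with $p_h(e_R)>0$, and let $p_{\min}$ be the least of these probabilities. (If $\mathcal H$ is empty, there is nothing to decide.) Let $b^h$ be the belief after $h$, so that $b^\varnothing=e_R$ and $b^{ho}=B_o(b^h)$. These beliefs do not depend on the controls. Let
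$$
m=\sum_{h\in\mathcal H}\big(\text{number of faces of }\operatorname{epi}\mathcal V(\cdot,b^h)\big),
$$
which is finite by Theorem 1.

**Theorem 2.** *Assume (A1)–(A6). Run Algorithm 1 as specified above, sampling each path independently of the past. Then, almost surely, $\pi^K$ is optimal for all sufficiently large $K$. Moreover, the expected number of iterations at which $\pi^K$ is not optimal is at most $m/p_{\min}$.*

*Proof.* Let $\underline{\mathcal V}^K$ and $\underline V^K_o$ be the approximations at the start of iteration $K$. For each $h\in\mathcal H$, let $(u_h,x_h)$ be the decision that $\pi^K$ would make at the end of $h$, and put $x_\varnothing=x_R$. Call $h\in\mathcal H$ *exact* if
$$
\underline{\mathcal V}^K(x_h,b^h)=\mathcal V(x_h,b^h).
$$
If $ho$ is exact, then
$$
V_o(x_h,b^{ho})\le C_o(x_h,u_{ho})+\mathcal V(x_{ho},b^{ho})=\underline V_o^K(x_h,b^{ho})\le V_o(x_h,b^{ho}). \tag{7}
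$$
The first step holds because $(u_{ho},x_{ho})$ is feasible. The second holds because this pair solves the subproblem and $ho$ is exact. The third is Lemma 1. So equality holds throughout (7).

If every history in $\mathcal H$ is exact, then $\pi^K$ attains the infimum in (1) after each of them. Unrolling (1) shows that its expected cost is $\mathcal V(x_R,e_R)$, so it is optimal.

Let $E_K$ be the event that some history in $\mathcal H$ is not exact. On $E_K$, let $h$ be a longest such history, with ties broken in a fixed order. Let $S_K\subseteq E_K$ be the event that the observations of forward pass $K$ begin with this $h$. Both $E_K$ and $h$ are determined before that path is sampled, so
$$
\mathbb P(S_K)\ge p_{\min}\,\mathbb P(E_K). \tag{8}
$$

On $S_K$, the backward pass computes a cut $\ell$ at $(x_h,b^h)$. By the choice of $h$, every $ho$ with $p_o(b^h)>0$ is exact. Pools only grow, so by Lemma 1 each subproblem value used in (6) lies between $\underline V_o^K(x_h,b^{ho})$ and $V_o(x_h,b^{ho})$. These two numbers are equal by (7), so $\ell(x_h)=\mathcal V(x_h,b^h)$. Since $h$ is not exact, every cut $\ell'$ computed at belief $b^h$ in an earlier iteration satisfies
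$$
\ell'(x_h)\le\underline{\mathcal V}^K(x_h,b^h)<\mathcal V(x_h,b^h)=\ell(x_h). \tag{9}
$$

By Lemma 1, the graph of any cut computed at belief $b^h$ meets $\operatorname{epi}\mathcal V(\cdot,b^h)$ in a face, possibly empty. By (9), the face of $\ell$ contains the point $(x_h,\mathcal V(x_h,b^h))$, while the face of each earlier $\ell'$ does not. Thus every occurrence of $S_K$ uses a new pair consisting of a history and a face. There are $m$ such pairs, so in every run $S_K$ occurs for at most $m$ values of $K$. Summing (8) gives
$$
\mathbb E\Big[\sum_K\mathbf 1_{E_K}\Big]\le\frac1{p_{\min}}\,\mathbb E\Big[\sum_K\mathbf 1_{S_K}\Big]\le\frac m{p_{\min}}.
$$
In particular, almost surely only finitely many $E_K$ occur. □

**Remark 2.** Suppose that every history is exact at iteration $K$. By (7), the lower bound $\sum_op_o(e_R)\underline V_o(x_R,B_o(e_R))$ equals the optimal cost. The approximations only increase and remain valid, so this equality persists, and the decisions of $\pi^K$ along $\mathcal H$ remain optimal in all later subproblems. If ties are resolved by keeping the previous decision, these decisions never change again.

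## 5. A two-node example

A small example shows why counting faces asks less than counting cuts. Take the deterministic, fully observed graph $R\to1\to2$, with $M=1$. At node 1 the agent picks $y\in[0,1]$ and pays $y$. At node 2, with incoming state $x$, the agent pays $u$ subject to $u\ge x$ and $u\ge-x$. Hence $\mathcal V(y,e_1)=|y|$.

At $x=0$, every $\lambda\in[-1,1]$ is an optimal dual value at node 2. Suppose that the solver returns $\lambda=K/(K+1)$ at iteration $K=1,2,\dots$. Every forward pass then picks $y=0$, and iteration $K$ adds the cut
$$
\ell(z)=\frac{K}{K+1}\,z.
$$
Each cut strictly raises the approximation on $(0,1]$. There is no last new cut, so an argument that waits for one does not apply. Yet all of these cuts touch the epigraph of $|\cdot|$ in the same face, its vertex, and every history is exact from the second iteration on.
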